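\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\low}{\textnormal{lower}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{Short Proofs of Tight Bounds for Estimation\\
with a Quantized Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wetterwald, Shayevitz, and Wigger bounded the minimax risk of estimating a
parameter from $n$ samples and a $k$-level description of the parameter
itself. This note gives shorter proofs of all their bounds, with their
constants. The converse uses one change of measure in place of the method of
types, and both achievability bounds follow from one tail integral. The same
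arguments show that the risk is of order $k^{-2}\min\{1,(\ln k)/n\}$ for all
$n\geq1$ and $k\geq2$.
\end{abstract}

\section{Introduction}
In a regular one-dimensional family $\{P_\theta\}$, a parameter can be
estimated from $n$ independent and identically distributed (i.i.d.) samples
with worst-case mean squared error of order $1/n$. Suppose that a helper who
knows $\theta$ may also send the estimator one of $k$ messages. Wetterwald,
Shayevitz, and Wigger \cite{wsw} showed that this reduces the risk by a factor
of about $k^2$. They proved a lower bound of order $1/(nk^2)$ by counting
types and estimating the probability of each with Stirling's formula. They
also proved an upper bound of order $\ln(nk^2)/(nk^2)$. For Bernoulli samples
they improved it to $(\ln k)/(nk^2)$ by a second analysis, which sums a series
over the possible decoding errors.

In this note we obtain these three results from two short arguments. For
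achievability, we look at the distance from $\theta$ to the decoded
quantization cell. This distance has a Gaussian tail and takes no small
positive values, so one integral bounds its second moment. The Bernoulli
family needs no separate treatment. For the converse, two of any $k+1$ equally
spaced parameters share a message, and we apply the Cauchy--Schwarz inequality
to that pair. There are no types to count and no factorials to estimate. The
only result that we use without proof is Hoeffding's inequality. The resulting
bounds match up to constants, which closes the logarithmic gap in \cite{wsw}.

\textbf{Related work}. We take two ideas from \cite{wsw}: the cyclic helper
with a minimum-distance estimator, and the use of Le Cam's two-point method on
parameters that share a message. The cyclic helper is a scalar nested, or
modulo, quantizer, as used in Wyner--Ziv coding \cite{zse} and distributed
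mean estimation \cite{mayekar}. Liu et al.\ \cite{liu} observed that nested
quantizers of fixed dimension suffer a loss that grows with the rate. Our
Lemma~\ref{lem:two} is a form of the constrained risk inequality of Brown and
Low \cite{bl}, who used it to exhibit a logarithmic cost in adaptive
estimation. Its proof follows Duchi and Ruan \cite{dr}. Merhav \cite{merhav}
recently gave lower bounds for estimators that output a list of $k$
candidates, some of them based on tests among equally spaced hypotheses.
Running our estimator on all $k$ messages produces such a list, so those
bounds apply here. For families that are differentiable in quadratic mean they
give the order $1/(nk^2)$ as $n\to\infty$, without the factor $\ln k$.

\section{Problem Setup and Main Result}
The model is that of \cite{wsw}. Let $\J\subseteq\mathbb R$ be an interval of
length $0<|\J|<\infty$, and let $\{P_\theta\}_{\theta\in\J}$ be pmfs on
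$\X=\{1,\ldots,m\}$. Throughout, $n\geq1$ and $k\geq2$. The helper sends
$M=g(\theta)\in\{1,\ldots,k\}$. The estimator receives $M$ and i.i.d.\ samples
$X^n$ from $P_\theta$, and outputs $\hat\theta=\phi(M,X^n)$. The minimax risk
is
\begin{equation}
R^\star_{n,k}:=\inf_{g,\phi}\,\sup_{\theta\in\J}
\E_\theta\big[(\hat\theta-\theta)^2\big].
\end{equation}
The assumptions are also those of \cite{wsw}.
\begin{itemize}
\item \textit{Assumption 1:} For some $D>0$,
\begin{equation}\label{eq:D}
\|P_\theta-P_{\theta'}\|_1\leq D|\theta-\theta'|
\end{equation}
whenever $\theta$ and $\theta'$ are close enough. In addition,
$p_0:=\inf_{\theta\in\I}\min_{x}P_\theta(x)$ is positive for some nonempty
open interval $\I\subseteq\J$.
\item \textit{Assumption 2:} For some $F,\eta>0$, we have
$\|P_\theta-P_{\theta'}\|_1\geq F|\theta-\theta'|$ whenever
$\|P_\theta-P_{\theta'}\|_1<\eta$.
\end{itemize}
Each assumption gives a bound for \emph{all} $\theta,\theta'\in\J$.
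Inequality \eqref{eq:D} extends to all pairs by cutting the segment between
them into short pieces. Assumption~2 says that
\begin{equation}\label{eq:F}
\|P_\theta-P_{\theta'}\|_1\geq\min\{\eta,F|\theta-\theta'|\}.
\end{equation}
We write $F_0:=\min\{F,\eta/|\J|\}$.

The bounds \eqref{eq:low}, \eqref{eq:U1}, and \eqref{eq:U2} below are
Theorems~1 and~2 of \cite{wsw}. We deduce them from \eqref{eq:mainlow} and
\eqref{eq:mainup}.

\begin{theorem}[Converse]\label{thm:1}
If Assumption~1 holds, then for all $n$ and $k$,
\begin{equation}\label{eq:mainlow}
R^\star_{n,k}\geq\frac1{8k^2}
\min\left\{\frac{p_0\ln(k^2)}{nD^2},\,|\I|^2\right\}.
\end{equation}
In particular, for all $n\geq p_0/(D|\I|)^2$ and all $k$,
\begin{equation}\label{eq:low}
R^\star_{n,k}\geq\frac{C_\low}{nk^2},
\end{equation}
where
\begin{equation}\label{eq:C}
C_\low:=\frac{e^{-(1+D)^2/p_0}}{4e}\cdot
\frac{m^{m/2}}{\big(\sqrt{2\pi}\,(m-1)\big)^{m-1}}.
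\end{equation}
\end{theorem}

\begin{theorem}[Achievability]\label{thm:2}
If Assumption~2 holds, then for all $n$ and $k$,
\begin{equation}\label{eq:mainup}
R^\star_{n,k}\leq\frac{36\ln(2^mk^2)}{nF_0^2(k-1)^2}.
\end{equation}
In particular, if both assumptions hold and $k>\frac{D+F}{2F}$, then for all
sufficiently large $n$,
\begin{equation}\label{eq:U1}
R^\star_{n,k}\leq\frac{8m|\J|^2}{nk^2}
+\frac{m^2\ln(nk^2)}{n\big((k-1/2)F-D/2\big)^2}.
\end{equation}
For the Bernoulli-$\theta$ family on $[0,1]$, all $n$, and all $k>2$,
\begin{equation}\label{eq:U2}
R^\star_{n,k}\leq\frac{321\ln(k^2)}{n(k/2-1)^2}.
\end{equation}
\end{theorem}

\begin{remark}
Cutting $\J$ into $k$ equal parts achieves risk $|\J|^2/(4k^2)$ without any
samples. Together with \eqref{eq:mainlow} and \eqref{eq:mainup}, this shows
that under both assumptions
\begin{equation}
R^\star_{n,k}=\Theta\left(\frac1{k^2}
\min\left\{1,\frac{\ln k}{n}\right\}\right),
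\end{equation}
with constants that depend only on the family.
\end{remark}

\section{Achievability Proof (Proof of Theorem~\ref{thm:2})}

\subsection{Scheme}
Set
\begin{equation}
v:=\frac{8}{nF_0^2},\quad G:=v\ln(2^mk^2),\quad L:=\frac{\sqrt G}{k-1}.
\end{equation}
Cut $\J$, from left to right, into nonempty intervals $I_1,\ldots,I_N$, called
cells. Each has length $L$, except that the last may be shorter. Give $I_i$
the label in $\{1,\ldots,k\}$ that is congruent to $i$ modulo $k$.

\textit{Helper:} Send the label $M$ of the cell that contains $\theta$.

\textit{Estimator:} Let $\pi_{X^n}$ be the empirical pmf of the samples. Among
the cells with label $M$, let $I_{j^*}$ be the first that minimizes
\begin{equation}
d_i:=\inf_{t\in I_i}\|\pi_{X^n}-P_t\|_1.
\end{equation}
Output the midpoint of $I_{j^*}$.

The estimator in \cite{wsw} measures the distance to midpoints only. Using
whole cells makes the true parameter one of the candidates, so that no
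discretization error enters the comparison.

\subsection{Analysis}
Fix $\theta\in I_j$, and define
\begin{equation}
W:=\|\pi_{X^n}-P_\theta\|_1,\qquad
\Delta:=\inf_{t\in I_{j^*}}|t-\theta|.
\end{equation}
Then $|\hat\theta-\theta|\leq\Delta+L/2$. We need two properties of $\Delta$.

First, distinct cells with the same label have at least $k-1$ full cells
between them. Hence
\begin{equation}\label{eq:gap}
\Delta=0\quad\text{or}\quad\Delta\geq(k-1)L.
\end{equation}

Second, $\Delta$ has a Gaussian tail. For each $t\in I_{j^*}$, \eqref{eq:F}
and the triangle inequality give
$\min\{\eta,F\Delta\}\leq\|\pi_{X^n}-P_t\|_1+W$. Take the infimum over $t$.
Since $d_{j^*}\leq d_j\leq W$ and $\Delta\leq|\J|$, we get
\begin{equation}\label{eq:2W}
F_0\Delta\leq\min\{\eta,F\Delta\}\leq2W.
\end{equation}
Hoeffding's inequality \cite{hoeffding} states that
$\PP(\pi_{X^n}(A)-P_\theta(A)\geq s)\leq e^{-2ns^2}$ for each $A\subseteq\X$
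and $s>0$. As $W=2\max_A(\pi_{X^n}(A)-P_\theta(A))$, a union bound yields the
standard estimate
\begin{equation}\label{eq:tail}
\PP(W\geq w)\leq2^me^{-nw^2/2},\qquad w>0.
\end{equation}
By \eqref{eq:2W}, therefore, $\PP(\Delta^2\geq u)\leq2^me^{-u/v}$ for $u>0$.

By \eqref{eq:gap}, $\Delta^2$ takes no value in $(0,G)$. Thus
\begin{align}
\E_\theta[\Delta^2]
&=G\,\PP(\Delta^2\geq G)+\int_G^\infty\PP(\Delta^2\geq u)\,du\nonumber\\
&\leq2^m(G+v)e^{-G/v}=\frac{G+v}{k^2}\leq2L^2,
\end{align}
where the last step uses $v\leq G\leq k^2L^2$. It follows that
\begin{equation}
\E_\theta\big[(\hat\theta-\theta)^2\big]
\leq2\E_\theta[\Delta^2]+\frac{L^2}2\leq\frac92L^2,
\end{equation}
which is \eqref{eq:mainup}.

\textit{Deduction of \eqref{eq:U1}:} For the given $k$, multiply both bounds
by $n$. The right side of \eqref{eq:mainup} becomes constant in $n$, whereas
that of \eqref{eq:U1} tends to infinity.

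\textit{Deduction of \eqref{eq:U2}:} Here $m=2$ and
$\|P_\theta-P_{\theta'}\|_1=2|\theta-\theta'|$, so we may take $F=\eta=F_0=2$.
Since $4k^2\leq k^4$, \eqref{eq:mainup} gives
$R^\star_{n,k}\leq18\ln(k^2)/(n(k-1)^2)$, which implies \eqref{eq:U2}. This
proves Theorem~\ref{thm:2}.\hfill$\square$

\begin{remark}
One can also let $k$ grow with $n$ in \eqref{eq:U1}. It suffices that
$r:=m\sqrt{\ln(nk^2)/n}\leq\eta/2$. The argument in \cite{wsw} needs this
condition too, because it uses Assumption~2 to obtain an $\ell_1$-separation
larger than $2r$. To check sufficiency, run the scheme with $L=2r/((k-1)F)$.
By \eqref{eq:gap} and \eqref{eq:2W}, decoding a wrong cell forces $W\geq r$.
By \eqref{eq:tail}, this has probability at most
$2^m(nk^2)^{-m^2/2}\leq1/(nk^2)$, since $nk^2\geq4$ and Assumption~2 forces
$m\geq2$. Bounding the error on this event by $|\J|$, as in \cite{wsw}, gives
risk at most $|\J|^2/(nk^2)+r^2/((k-1)F)^2$. This implies \eqref{eq:U1},
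because the two assumptions, applied to a close pair, give $D\geq F$.
\end{remark}

\section{Converse Proof (Proof of Theorem~\ref{thm:1})}
Fix any $g$ and $\phi$ with finite worst-case risk $R$. Define
\begin{equation}
c:=nD^2/p_0,\qquad f(d):=d^2e^{-cd^2}.
\end{equation}

\begin{lemma}\label{lem:two}
If $a,b\in\I$ and $g(a)=g(b)$, then $4R\geq f(|a-b|)$.
\end{lemma}

\begin{proof}
Put $d:=|a-b|$ and $\Lambda:=\prod_{i=1}^nP_a(X_i)/P_b(X_i)$. By independence,
\eqref{eq:D}, and $1+y\leq e^y$,
\begin{equation}
\E_b[\Lambda^2]
=\bigg(1+\sum_{x}\frac{(P_a(x)-P_b(x))^2}{P_b(x)}\bigg)^{n}
\leq e^{cd^2}.
\end{equation}
Under both $a$ and $b$, the estimate is the same function $T:=\phi(g(a),X^n)$
of the samples. The triangle and Cauchy--Schwarz inequalities give
\begin{align}
d&\leq\E_a|T-a|+\E_a|T-b|\nonumber\\
&=\E_a|T-a|+\E_b\big[\Lambda\,|T-b|\big]
\leq2\sqrt R\,e^{cd^2/2}.
\end{align}
Squaring proves the lemma.
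\end{proof}

Now take any $\ell$ with $0<\ell<|\I|$ and $c\ell^2\leq\ln(k^2)$. Place $k+1$
points in $\I$ with spacing $\ell/k$. Two of them share a message, and their
distance lies in $[\ell/k,\ell]$. On $[0,\infty)$ the function $f$ first
increases and then decreases, so its minimum over $[\ell/k,\ell]$ is at an
endpoint. There,
\begin{equation}
f(\ell)\geq\frac{\ell^2}{k^2},\qquad
f(\ell/k)\geq\frac{\ell^2}{k^2}\,e^{-\ln(k^2)/k^2}\geq\frac{\ell^2}{2k^2},
\end{equation}
because $k^2\leq2^{k^2}$. Lemma~\ref{lem:two} thus gives
$R\geq\ell^2/(8k^2)$. Taking the supremum over $\ell$ proves
\eqref{eq:mainlow}.

\textit{Deduction of \eqref{eq:low}:} Since $\ln(k^2)>1$, \eqref{eq:mainlow}
gives $R^\star_{n,k}\geq p_0/(8D^2nk^2)$ for $n\geq p_0/(D|\I|)^2$. The second
fraction in \eqref{eq:C} is at most $1$, because
$m^{m/2}\leq m^{m-1}\leq(2(m-1))^{m-1}$ for $m\geq2$, and $2<\sqrt{2\pi}$.
(For $m=1$ it equals $1$, with $0^0=1$.) Using $e^{-y}\leq1/y$, we obtain
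$C_\low\leq\frac18e^{-D^2/p_0}\leq p_0/(8D^2)$. This proves
Theorem~\ref{thm:1}.\hfill$\square$

\end{document}
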